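# A Sharp, Dimension-Free Convergence Condition for the Single Time Scale Actor Critic Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Actor-critic algorithms are usually run with proportional step sizes. For a linear critic, the existing convergence proofs in this regime assume that the temporal difference matrix is uniformly positive definite, and let even the slowest mode of the critic outrun the actor. This requirement grows more severe as features are added, and an infinite-dimensional kernel critic cannot meet it. We show that it is unnecessary, and identify the quantity which replaces it. Let $B_w$ and $B_v$ bound the weights with which the critic represents the value function and a dual function, which for TD(0) is the score of the stationary distribution. The standard online TD($\lambda$) algorithm is stable once the critic-to-actor step ratio exceeds a constant multiple of $B_wB_v$, and it can cycle forever when the ratio is below $B_wB_v/2$. Above the threshold, the mean squared gradient of the average reward after $N$ steps is $O(N^{-1/2})$, with constants independent of the dimension and spectrum of the critic. The remaining bias is the product of two approximation errors. For smooth continuous-state problems, a kernel critic then gives almost sure convergence with no bias at a fixed ratio, and the averaged actor approaches a nondegenerate limit at the parametric rate, up to a logarithm. The guarantees concern stationary points of the average reward.

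## 1. Introduction

A reinforcement learning agent must improve its policy from a single stream of interaction with a Markov Decision Process (MDP). Actor-critic (AC) algorithms (Barto et al., 1983) split this task in two. The critic learns a value function from the temporal difference (TD) signal, and the actor uses the same signal to adjust a parametrized policy. In the classical convergence proofs, the ratio between the step sizes of the critic and of the actor tends to infinity.

Di Castro and Meir (2009) asked whether this separation of time scales is needed, partly because it is hard to justify in the brain. They fixed the ratio at a constant $\Gamma_w$ and obtained recurrence to a region where the gradient is small. Later work established exact convergence, with rates, for accurate critics.

A separation nevertheless remains in these results. They assume that the matrix $A(\theta)$ which drives the mean TD update satisfies the *spectral condition*

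$$\langle \xi,A(\theta)\xi\rangle\ge\kappa\|\xi\|^2\quad\text{for all }\theta,\xi,\text{ and some }\kappa>0, \tag{1}$$

and they need $\Gamma_w$ to be large in terms of $1/\kappa$. For a normalized feature vector of dimension $L$, the trace of $A(\theta)$ is at most $2$, so $\kappa\le 2/L$. Enriching the critic in order to reduce its bias therefore drives the time scales apart again.

The aim of this paper is to determine how fast the critic has to be. We prove the following for the standard online algorithm on a general state space.

1. The critical ratio is of order $B_wB_v$, the product of the norms of a primal and a dual weight vector. We prove both sufficiency and worst-case necessity (Theorems 4 and 6).
2. Above this ratio the actor attains the rate of stochastic gradient ascent. Condition (1) is not used, and the critic may have infinitely many features (Theorem 4).
3. The bias is a product of two approximation errors. When it vanishes, the gradient tends to zero almost surely. If the actor approaches a nondegenerate stationary point, its average does so at rate $o(N^{-1/2}\log N)$ (Theorem 5).

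The explanation is that the bias of the actor is controlled by the *velocity* of the critic's weights. A slow mode of the critic may be far from its target, but it moves little, and so it does little harm. Our main technical step is a Lyapunov function which dissipates this velocity with no reference to the spectrum of $A(\theta)$.

Section 2 reviews earlier work, and Section 3 sets up the problem. Section 4 contains the algorithm, the theorems and an outline of the proof. Section 5 compares them with known results, Section 6 gives two applications, and Section 7 lists open questions. The detailed proofs are in the appendices.

## 2. Previous Work

### 2.1 Policy Gradients and the Stationary Score

Direct policy gradient methods (Marbach and Tsitsiklis, 2001; Baxter and Bartlett, 2001) avoid a critic at the price of high variance. Morimura et al. (2010) expressed the gradient through the logarithmic derivative of the stationary distribution, which we call the stationary score. Comte et al. (2023) exploited models in which this score is explicit. Wen et al. (2021) showed that the gap between the AC direction and the gradient is the pairing of the Bellman residual with the derivative of the stationary distribution. Our identity (6) is the average reward form of theirs.

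Kallus and Uehara (2020) and Xu et al. (2021) obtained biases of product form by learning additional functions. Product biases of plug-in series estimators are also familiar in statistics (Newey, 1994). In our setting nothing additional is learned, and the dual weights appear only in the analysis.

### 2.2 Actor Critic Algorithms

Convergence on two time scales was proved by Konda and Tsitsiklis (2003) and Bhatnagar et al. (2009), and rates were given by Wu et al. (2020). Bhatnagar et al. (2023) showed that for lookup tables the two scales may be reversed.

On a single time scale, Chen et al. (2021) and Olshevsky and Gharesifard (2023) obtained the rate $O(N^{-1/2})$ for the mean squared gradient, up to an approximation error, under independent sampling. The closest result to ours is that of Chen and Zhao (2023). They study Algorithm 1 below with $\lambda=0$ on a single trajectory, and prove the bound $O(N^{-1/2}\log^2N)+O(\epsilon_{\rm app})$, where $\epsilon_{\rm app}$ is the error in approximating the value function. All three papers assume (1).

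For tabular policies, Kumar et al. (2024, 2026) give rates of global convergence under a condition of the same type. Hamza and Chen (2026) discuss how restrictive such conditions are. They avoid them in the tabular case by sampling from a fixed behavior policy, and their bounds depend on its smallest stationary probability. For a *fixed* policy, bounds for TD learning which do not involve $\kappa$ were given by Bhandari et al. (2018).

## 3. The Problem Setup

### 3.1 The Environment and the Actor

The state space $\mathcal X$ and the action space $\mathcal U$ are measurable spaces with $\sigma$-finite reference measures. The transition kernel is $P(\cdot|x,u)$, and the reward satisfies $|r(x,u)|\le1$. The actor draws actions from a positive density $\mu(u|x,\theta)$, where $\theta\in\mathbb R^K$. We write $P_\theta$ for the induced kernel on $\mathcal X$ and $r_\theta(x)$ for the mean reward in state $x$.

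**Assumption 1.** *Each $P_\theta$ has a stationary distribution $\pi_\theta$. There is an integer $\tau$ such that $|P_\theta^\tau(x,E)-\pi_\theta(E)|\le 1/16$ for all $\theta$, $x$ and measurable $E$.*

**Assumption 2.** *The distribution $\pi_\theta$ has a positive density $\pi(x|\theta)$. The functions $\log\mu(u|x,\theta)$ and $\log\pi(x|\theta)$ have continuous $\theta$-derivatives of orders $1$, $2$ and $3$, all bounded in operator norm by $B_\psi$.*

For a finite irreducible chain, the condition on $\pi$ follows from the condition on $\mu$ by the Markov chain tree theorem, with a bound polynomial in $|\mathcal X|$. The two scores are

$$\psi(x,u,\theta)\triangleq\nabla\log\mu(u|x,\theta),\qquad S_\theta(x)\triangleq\nabla\log\pi(x|\theta).$$

**A comment on notation.** We fix a TD parameter $\lambda\in[0,1)$. A prime denotes a transpose or adjoint, and $\partial$ is the derivative in an arbitrary unit direction of $\mathbb R^K$. The letter $C$, with or without an index, denotes a constant bounded by a polynomial in $\tau$, $B_\psi$ and $1/(1-\lambda)$. A constant $\bar C$ may also depend polynomially on the quantities $R,B_v,\Gamma_w,\Gamma_\eta$ introduced below. Neither depends on anything else.

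### 3.2 Performance Measures

The average reward is $\eta(\theta)\triangleq\pi_\theta(r_\theta)$. The differential value function $h_\theta\triangleq\sum_{i\ge0}P_\theta^i(r_\theta-\eta(\theta))$ solves $(I-P_\theta)h_\theta=r_\theta-\eta(\theta)$.

Let $\mathrm E_\theta$ denote expectation for the stationary chain with parameter $\theta$. Let $\|f\|_\theta$ be the standard deviation of $f$ under $\pi_\theta$; for vector valued $f$ we take the supremum over unit directions. For bounded $f,g$ define

$$a_\theta(f,g)\triangleq\pi_\theta\big(f\,(I-\lambda P_\theta)^{-1}(I-P_\theta)g\big)=(1-\lambda)\sum_{m\ge0}\lambda^m\,\mathrm E_\theta\big[f(x_0)\big(g(x_0)-g(x_{m+1})\big)\big]. \tag{2}$$

**Lemma 1.** *The first three derivatives of $\eta$ are bounded by $C$. For fixed bounded $f,g$ and $j=1,2,3$,*

$$|a_\theta(f,g)|\le2\|f\|_\theta\|g\|_\theta,\qquad|\partial^ja_\theta(f,g)|\le C\|f\|_\theta\|g\|_\theta,\qquad a_\theta(f,f)\ge\frac{1-\lambda}{2\tau^2}\|f\|_\theta^2 .$$

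We also need the *dual function*

$$s_\theta(x)\triangleq S_\theta(x)-\lambda\,\mathrm E_\theta[S_\theta(x_{-1})\,|\,x_0=x].$$

It is bounded by $2B_\psi$. Since $\pi_\theta(s_\theta g)=\pi_\theta(S_\theta(I-\lambda P_\theta)g)$, it satisfies $a_\theta(s_\theta,g)=\pi_\theta(S_\theta(I-P_\theta)g)$.

### 3.3 The Critic

The critic uses a measurable feature map $\phi$ from $\mathcal X$ into a separable Hilbert space $\mathcal H$, with $\|\phi(x)\|\le1$. Its value estimate is $\tilde h_w(x)\triangleq\langle\phi(x),w\rangle$. For an operator $v:\mathbb R^K\to\mathcal H$ we likewise write $\tilde h_v\triangleq v'\phi$. Define $A(\theta):\mathcal H\to\mathcal H$, $b(\theta)\in\mathcal H$ and $c(\theta):\mathbb R^K\to\mathcal H$ by

$$\langle\xi,A(\theta)\chi\rangle=a_\theta(\tilde h_\xi,\tilde h_\chi),\qquad\langle\xi,b(\theta)\rangle=a_\theta(\tilde h_\xi,h_\theta),\qquad c(\theta)'\chi=a_\theta(s_\theta,\tilde h_\chi). \tag{3}$$

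By Lemma 1, $\|A\|\le2$ and $\langle\xi,A\xi\rangle\ge0$. The operator $A$ is in general neither symmetric nor invertible. The TD fixed point equation is $Aw=b$, and we call $A'v=c$ its dual. We ask only that both have approximate solutions of bounded norm.

**Assumption 3.** *There are constants $B_w,B_v\ge1$ and $\epsilon\ge0$, and maps $\theta\mapsto w^*(\theta)$ and $\theta\mapsto v^*(\theta)$, such that for all $\theta$*

$$\|w^*\|\le B_w,\qquad\|\nabla w^*\|\le B_w,\qquad\nabla w^*\text{ is }B_w\text{-Lipschitz}, \tag{4}$$

$$\|v^*\|\le B_v,\qquad\|b-Aw^*\|\le\epsilon B_w,\qquad\|c-A'v^*\|\le\epsilon B_v. \tag{5}$$

The two approximation errors are

$$\epsilon_h\triangleq\sup_\theta\|h_\theta-\tilde h_{w^*(\theta)}\|_\theta,\qquad\epsilon_s\triangleq\sup_\theta\|s_\theta-\tilde h_{v^*(\theta)}\|_\theta .$$

We call the critic *exact* if $\epsilon=0$ and $\epsilon_h\epsilon_s=0$. The next lemma shows in particular that Assumption 3 is weaker than (1).

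**Lemma 2.**

1. *Under (1), Assumption 3 holds with $\epsilon=0$ and a Lipschitz $v^*$. The errors $\epsilon_h$ and $\epsilon_s$ are at most $C$ times the smallest errors attainable with the given features.*
2. *Suppose that $h_\theta=\tilde h_{w^*(\theta)}$ and $s_\theta=\tilde h_{v^*(\theta)}$ up to additive constants, where (4) holds and $\|v^*\|\le B_v$. Then Assumption 3 holds with $\epsilon=\epsilon_h=\epsilon_s=0$.*
3. *Suppose that only $h_\theta$ has such a representation. Then for every $B_v\ge1$, Assumption 3 holds with $\epsilon_h=0$ and $\epsilon=C/B_v^2$.*

Lemmas 1 and 2 are proved in Appendix A.

## 4. The Single Time Scale Algorithm without a Spectral Condition

### 4.1 The Bias of the TD Estimate of the Gradient

**Lemma 3.** *Fix $w$ and $\tilde\eta$, and let $\tilde d=r(x_0,u_0)-\tilde\eta+\tilde h_w(x_1)-\tilde h_w(x_0)$. Then*

$$\mathrm E_\theta[\psi(x_0,u_0,\theta)\,\tilde d\,]=\nabla\eta(\theta)-a_\theta(s_\theta,h_\theta-\tilde h_w), \tag{6}$$

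$$a_\theta(s_\theta,h_\theta-\tilde h_w)=(v^*)'(b-Aw)+a_\theta(s_\theta-\tilde h_{v^*},h_\theta-\tilde h_{w^*})-(c-A'v^*)'(w-w^*). \tag{7}$$

The proof is in Appendix B. For an exact critic only the first term of (7) survives. The bias is then at most $B_v\|b-Aw\|$, however far $w$ is from $w^*$.

### 4.2 The Updates

The algorithm is that of Di Castro and Meir (2009), except that we project onto a ball, as Chen and Zhao (2023) do, instead of a box.

> **Algorithm 1 (TD($\lambda$) actor-critic).**
>
> **Given:** gains $\Gamma_w,\Gamma_\eta>0$, a radius $R\ge1$, and deterministic nonincreasing steps $\gamma_n>0$ with $\gamma_0\max\{1,\Gamma_w,\Gamma_\eta\}\le1$.
>
> **Start** from any $x_0$, $\theta_0$, $\|w_0\|\le R$ and $|\tilde\eta_0|\le1$, with $e_{-1}=0$.
>
> **At step $n$**, draw $u_n\sim\mu(\cdot|x_n,\theta_n)$ and $x_{n+1}\sim P(\cdot|x_n,u_n)$, and compute
> $$\tilde d_n=r(x_n,u_n)-\tilde\eta_n+\tilde h_{w_n}(x_{n+1})-\tilde h_{w_n}(x_n),\qquad e_n=\lambda e_{n-1}+\phi(x_n).$$
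>
> **Critic:** $\ \tilde\eta_{n+1}=\tilde\eta_n+\gamma_n\Gamma_\eta(r(x_n,u_n)-\tilde\eta_n)$ and $\hat w_{n+1}=w_n+\gamma_n\Gamma_w\tilde d_ne_n$.
>
> **Actor:** $\ \theta_{n+1}=\theta_n+\gamma_n\psi(x_n,u_n,\theta_n)\tilde d_n$.
>
> **Projection:** $\ w_{n+1}=\rho_n\hat w_{n+1}$, where $\rho_n=\min\{1,R/\|\hat w_{n+1}\|\}$.

Let $y\triangleq\tilde\eta-\eta(\theta)$ and $\bar\phi(\theta)\triangleq\pi_\theta(\phi)/(1-\lambda)$. The mean of the updates before projection is the vector field

$$\dot\theta=\nabla\eta-a_\theta(s_\theta,h_\theta-\tilde h_w),\qquad\dot w=\Gamma_w(b-Aw-y\bar\phi),\qquad\dot{\tilde\eta}=-\Gamma_\eta y. \tag{8}$$

### 4.3 Convergence of the Algorithm

#### 4.3.1 A Sufficient Ratio

We measure progress by

$$\mathcal D\triangleq\|\nabla\eta(\theta)\|^2+\|A(\theta)(w-w^*(\theta))\|^2+y^2,$$

and write $\mathcal D_n$ for its value at step $n$.

**Theorem 4.** *Let Assumptions 1–3 hold. There is a constant $C_0\ge4$, depending only on $\tau$, $B_\psi$ and $\lambda$, such that if*

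$$R\ge C_0B_w,\qquad\Gamma_w\ge C_0RB_v,\qquad\Gamma_\eta\ge C_0B_v, \tag{9}$$

*then for every initial condition and every $N\ge1$,*

$$\frac{\sum_{n<N}\gamma_n\mathrm E\,\mathcal D_n}{\sum_{n<N}\gamma_n}\le\bar C\,\frac{1+\sum_{n<N}\gamma_n^2}{\sum_{n<N}\gamma_n}+16(\epsilon_h\epsilon_s)^2+C_0(\epsilon RB_v)^2 . \tag{10}$$

*In particular, if $\epsilon=0$ and $\gamma_n\equiv N^{-1/2}/\max\{\Gamma_w,\Gamma_\eta\}$, then*

$$\frac1N\sum_{n<N}\mathrm E\|\nabla\eta(\theta_n)\|^2\le\frac{\bar C}{\sqrt N}+16(\epsilon_h\epsilon_s)^2 .$$

The proof, given in Appendix C, has three stages.

First, we replace the usual Lyapunov function $\|z\|^2$, where $z$ is the error of the critic, by $\int_0^\infty\|Ae^{-tA}z\|^2dt$. For a frozen policy this quantity decreases at rate $\Gamma_w\|Az\|^2$. We show that a change of policy increases it at rate at most $CR\|Az\|\,\|\dot\theta\|$, whatever the spectrum of $A$. Hence $\|Az\|$ is of order $R\|\dot\theta\|/\Gamma_w$ in mean square, and by (7) the bias is a small fraction of $\|\dot\theta\|$ once $\Gamma_w$ is large compared with $RB_v$. The estimate is a form of maximal $L^2$ regularity for parabolic equations (de Simon, 1964). Closing the loop is a small gain argument, as in Olshevsky and Gharesifard (2023).

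Second, the projection can increase the new Lyapunov function. We repair this with an auxiliary scalar which is rescaled together with $w$.

Third, we control the Markov noise by the Poisson equation method (Benveniste et al., 1990).

#### 4.3.2 Almost Sure Convergence and Its Rate

**Theorem 5.** *In the setting of Theorem 4, let the critic be exact, and let $\sum\gamma_n=\infty$ and $\sum\gamma_n^2<\infty$.*

1. *Almost surely $\mathcal D_n\to0$. In particular $\nabla\eta(\theta_n)\to0$.*
2. *Suppose that $v^*$ is Lipschitz, and let $\theta^\circ$ be a stationary point of $\eta$ with a nonsingular Hessian. Almost surely on the event that $\theta^\circ$ is a limit point of $(\theta_n)$, we have $\theta_n\to\theta^\circ$, and $\bar\theta_N\triangleq N^{-1}\sum_{n=1}^N\theta_n$ satisfies*
$$\|\bar\theta_N-\theta^\circ\|=o\big(1/(N\gamma_N)\big).$$

For $\gamma_n$ proportional to $1/(\sqrt{n+2}\,\log(n+2))$, the second part gives

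$$\|\bar\theta_N-\theta^\circ\|=o\Big(\frac{\log N}{\sqrt N}\Big),\qquad|\eta(\bar\theta_N)-\eta(\theta^\circ)|=o\Big(\frac{\log^2N}{N}\Big).$$

Up to the logarithms, these are the rates of averaged stochastic approximation with unbiased gradients (Polyak and Juditsky, 1992), although the critic may be nonparametric. If all stationary points are nondegenerate, they hold on almost every bounded path. The proof is in Appendix D.

#### 4.3.3 A Necessary Ratio

**Theorem 6.** *Let $\lambda\in[0,1)$, $B_w,B_v\ge1$, $R\ge B_w$ and $\Gamma_\eta>0$ be arbitrary, and let $0<\Gamma_w<B_wB_v/2$. There is a problem with four states, four actions, one actor parameter and two features which has the following properties.*

1. *Assumptions 1–3 hold with the given $B_w,B_v$, with $\tau=1$, with an absolute constant $B_\psi$, and with $\epsilon=\epsilon_h=0$.*
2. *There is a nonempty open set of initial values $(\theta_0,w_0,\tilde\eta_0)$ from which, if $\sum\gamma_n=\infty$ and $\sum\gamma_n^2$ is small enough, the following holds with probability at least $1/2$:*
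$$\liminf_{N\to\infty}\frac{\sum_{n<N}\gamma_n\|\nabla\eta(\theta_n)\|^2}{\sum_{n<N}\gamma_n}>0,\qquad\liminf_{n\to\infty}\eta(\theta_n)=\min\eta<\max\eta=\limsup_{n\to\infty}\eta(\theta_n).$$

In this example, constructed in Appendix E, the critic can represent every value function. Yet the agent keeps passing from the best policy to the worst one and back.

Taking $R=C_0B_w$ in Theorem 4, we conclude that the worst-case critical value of $\Gamma_w$ lies between

$$\tfrac12B_wB_v\qquad\text{and}\qquad C_0^2B_wB_v .$$

## 5. A Comparison to Earlier Convergence Results

### The Ratio of the Step Sizes

The results of Section 2.2 which assume (1) give no admissible ratio when $\kappa=0$, and their constants diverge as $\kappa\to0$. Condition (9) does not involve $\kappa$. When $\mathcal H$ is infinite-dimensional, $A(\theta)$ is compact, being an average of rank one operators. At any fixed ratio the critic then has directions which relax arbitrarily more slowly than the actor, and Theorem 4 still applies.

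### The Type of Convergence

Di Castro and Meir (2009) bound the lower limit of $\|\nabla\eta\|$ by terms of order $1/\Gamma_w$, $1/\Gamma_\eta$ and $\epsilon_{\rm app}$. They ask for a true limit, for rates comparable to those of Mokkadem and Pelletier (2006), and for a way to combine a single time scale with convergence to a point. Theorem 5 addresses all three questions for an exact critic, with an almost sure rate in place of a limit law.

A bound of their form also holds when nothing is known about the dual function. If $h_\theta$ is representable, apply Lemma 2(3) with $B_v=\min\{\Gamma_w/R,\Gamma_\eta\}/C_0$, assumed to be at least $1$. Then (10) gives an asymptotic root mean square gradient of at most $C(R^2/\Gamma_w+R/\Gamma_\eta)$, again without (1).

### The Critic's Basis

Theorem 4 improves on the known bounds even under (1). The bias $\epsilon_{\rm app}$ is replaced by the product $\epsilon_h\epsilon_s$, where $\epsilon_h\le\epsilon_{\rm app}$ and $\epsilon_s\le C$ by Lemma 2(1). It therefore suffices for the features to span *either* the value function *or* the dual function.

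### The Assumptions

Assumption 2 is stronger than the smoothness assumptions of Chen and Zhao (2023). It involves three derivatives, and it bounds the derivatives of $\log\pi$ instead of those of $\pi$. Theorem 6 shows that the dependence of $\Gamma_w$ on $B_w$ and $B_v$ is optimal. We make no such claim for $\Gamma_\eta$, or for the dependence on $\tau$, $B_\psi$ and $\lambda$.

## 6. Examples

### 6.1 Smooth Control Problems with a Kernel Critic

Let $\mathcal X$ be the $d$-dimensional torus, let $\mathcal U$ be finite, and fix an integer $k>d/2$. Suppose that the reward and the transition density are $C^k$ in the state variables, and that the density is positive. Smooth dynamics with additive Gaussian noise are an example.

Suppose also that $\log\mu$ has bounded continuous mixed derivatives up to order $4$ in $\theta$ and order $k$ in $x$. This holds for a softmax over a smooth network whose weights are fixed multiples of $\tanh\theta_i$. Take the Sobolev features

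$$\phi(x)\propto\Big((1+\|j\|^2)^{-k/2}\big(\cos2\pi j'x,\ \sin2\pi j'x\big)\Big)_{j\in\mathbb Z^d},\qquad\|\phi(x)\|=1.$$

Starting from $w_0=0$, step $n$ of Algorithm 1 can be carried out with $O(n)$ kernel evaluations.

**Corollary 7.** *Assumptions 1–3 hold with $\epsilon=\epsilon_h=\epsilon_s=0$ and a Lipschitz $v^*$. Hence, for fixed finite $R,\Gamma_w,\Gamma_\eta$, Theorem 4 holds with no bias term and Theorem 5 applies.*

The exponents of $N$ do not depend on $d$. The proof is in Appendix F.

### 6.2 A Stochastic Neural Network

Let $x\in\{\pm1\}^m$ be the state of a Boltzmann machine with symmetric weights $\tanh\theta_{ij}$. An action chooses a neuron uniformly and resamples it from its conditional law. Thus $\pi(x|\theta)\propto\exp(\sum_{i<j}x_ix_j\tanh\theta_{ij})$. Take $\lambda=0$, and let $\phi(x)$ be the normalized vector of the products $x_ix_j$, $i<j$.

**Corollary 8.** *This critic is exact for every reward function, and Theorems 4 and 5 apply.*

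**Proof.** The weights are bounded, so Assumptions 1 and 2 hold and $\pi(x|\theta)$ is bounded below. No nonzero combination of the features is constant, so Lemma 1 gives (1). Each coordinate of $s_\theta=S_\theta$ is a multiple of $x_ix_j$ plus a constant. Lemma 2(1) now gives $\epsilon=\epsilon_s=0$. ∎

The value function on the $2^m$ states may lie far from the span of these $O(m^2)$ features. Apart from the projection, each weight of the actor and of the critic is updated by a local activity term multiplied by one common TD signal.

## 7. Discussion and Future Work

The actor does not need a critic which tracks the value function in all directions. It needs the mean update of the critic to be small along the dual weights, and TD learning ensures this once the ratio of the step sizes is of order $B_wB_v$. This suggests choosing features which describe how the state distribution responds to the policy, as well as features which predict reward. Corollary 8 shows that in a neural model such features can be purely local.

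Several questions remain. The optimal dependence of the threshold on the mixing time is unknown. Our proof uses the bound on $\|w_n\|$, and we do not know whether the projection can be removed. It would also be of interest to prove a central limit theorem for $\bar\theta_N$, to rule out convergence to saddle points, and to treat critics which learn their features.

# APPENDIX

## A. Proofs of Results from Section 3

### A.1 Proof of Lemma 1

Under $\mathrm E_\theta$, the path $(x_0,u_0,\dots,u_m,x_{m+1})$ has density $\pi(x_0|\theta)\prod_{i\le m}\mu(u_i|x_i,\theta)$ with respect to a measure which does not depend on $\theta$. By Assumption 2, its $j$-th derivative, $j\le3$, is at most $C(m+2)^j$ times the density itself. Densities at nearby parameters are comparable, so we may differentiate under the integral. This proves the claim about $\eta$.

By stationarity, adding a constant to $f$ or $g$ changes no term of the series (2), at any parameter. We may therefore center $f$ and $g$ at the given $\theta$. The two upper bounds follow by termwise differentiation and the Cauchy–Schwarz inequality.

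For the lower bound, let $\pi_\theta(f)=0$. The signed measure $P_\theta^\tau(x,\cdot)-\pi_\theta$ has total mass at most $1/8$ in absolute value, so

$$|P_\theta^\tau f(x)|^2\le\tfrac18\big(P_\theta^\tau f^2(x)+\pi_\theta(f^2)\big).$$

Integrating gives $\|P_\theta^\tau f\|_\theta\le\frac12\|f\|_\theta$, and hence

$$\|f\|_\theta^2\le\mathrm E_\theta(f(x_\tau)-f(x_0))^2\le\tau^2\,\mathrm E_\theta(f(x_1)-f(x_0))^2 .$$

For $g=f$, the $m$-th expectation in (2) equals $\frac12\mathrm E_\theta(f(x_0)-f(x_{m+1}))^2$. Keeping only the term $m=0$ proves the bound. ∎

Since $\|\tilde h_\xi\|_\theta\le\|\xi\|$, the third derivatives of $\langle\xi,A\chi\rangle$ are bounded by $C\|\xi\|\|\chi\|$. By Taylor's formula, $A$ is twice continuously differentiable in operator norm, with derivatives bounded by $C$.

### A.2 Proof of Lemma 2

**Part 1.** Take $w^*=A^{-1}b$ and $v^*=(A')^{-1}c$, noting that $\|A^{-1}\|\le1/\kappa$. We have

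$$b=\sum_{m\ge0}\lambda^m\mathrm E_\theta[\phi(x_0)(r(x_m,u_m)-\eta)],\qquad c'\chi=\mathrm E_\theta[S_\theta(x_0)(\tilde h_\chi(x_0)-\tilde h_\chi(x_1))].$$

As in A.1, $b$ is bounded with two bounded derivatives, and $c$ is bounded and Lipschitz. This gives (4) and (5) with $\epsilon=0$, and shows that $v^*$ is Lipschitz.

Let $f=h_\theta-\tilde h_{w^*}$. For every $\xi$ we have $a_\theta(\tilde h_\xi,f)=0$, so Céa's argument gives

$$\frac{1-\lambda}{2\tau^2}\|f\|_\theta^2\le a_\theta(f,f)=a_\theta(h_\theta-\tilde h_\xi,f)\le2\|h_\theta-\tilde h_\xi\|_\theta\|f\|_\theta .$$

The same argument applies to $s_\theta$, with the two arguments of $a_\theta$ exchanged.

**Part 2** is immediate from (3).

**Part 3.** For $\nu>0$ take $v^*=(A'+\nu I)^{-1}c$. Let $\chi=v^*l$, where $l\in\mathbb R^K$ is a unit vector. By Lemma 1,

$$\nu\|\chi\|^2+a_\theta(\tilde h_\chi,\tilde h_\chi)=a_\theta(l's_\theta,\tilde h_\chi)\le C\,a_\theta(\tilde h_\chi,\tilde h_\chi)^{1/2}.$$

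Thus $\nu\|v^*\|^2\le C^2/4$. Choosing $\nu=C^2/(4B_v^2)$ gives $\|v^*\|\le B_v$ and $\|c-A'v^*\|=\nu\|v^*\|\le\nu B_v$. ∎

## B. Proof of Lemma 3

By stationarity, $\mathrm E_\theta[\tilde d]=\eta(\theta)-\tilde\eta$. Differentiating in $\theta$ gives

$$\nabla\eta=\mathrm E_\theta\big[(S_\theta(x_0)+\psi(x_0,u_0,\theta))\,\tilde d\,\big].$$

By Poisson's equation, the conditional mean of $\tilde d$ given $x_0$ is the function

$$\delta\triangleq r_\theta-\tilde\eta+P_\theta\tilde h_w-\tilde h_w=(I-P_\theta)(h_\theta-\tilde h_w)-y. \tag{11}$$

Since $\pi_\theta(S_\theta)=0$, we have $\pi_\theta(S_\theta\delta)=a_\theta(s_\theta,h_\theta-\tilde h_w)$. This proves (6).

For (7), write $s_\theta=\tilde h_{v^*}+(s_\theta-\tilde h_{v^*})$. By (3), the first part contributes $(v^*)'(b-Aw)$. In the second part, write $h_\theta-\tilde h_w=(h_\theta-\tilde h_{w^*})-\tilde h_{w-w^*}$ and use (3) again. ∎

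## C. Proof of Theorem 4

Fix $\nu\in(0,1]$ and put $A_\nu\triangleq A+\nu I$. No constant below depends on $\nu$, which will tend to zero at the end.

### C.1 A Lyapunov Operator for the Critic

**Lemma 9.** *There are self-adjoint operators $G(\theta)\ge0$, twice continuously differentiable in $\theta$, such that $G$ and its first two derivatives are bounded by $C$, and for all $\xi\in\mathcal H$*

$$2\langle G\xi,A_\nu\xi\rangle=\|A_\nu\xi\|^2,\qquad\|G\xi\|\le C\|A_\nu\xi\|,\qquad|\langle\xi,(\partial G)\xi\rangle|\le C\|\xi\|\,\|A_\nu\xi\|. \tag{12}$$

**Proof.** In this proof we write $A$ for $A_\nu$, and set $|\xi|^2\triangleq\langle\xi,A\xi\rangle$. Lemma 1 gives

$$|\langle\xi,(\partial^jA)\chi\rangle|\le C|\xi|\,|\chi|,\qquad j=0,1,2. \tag{13}$$

Since $\|e^{-tA}\|\le e^{-\nu t}$, we may define

$$X=\int_0^\infty e^{-tA'}e^{-tA}\,dt,\qquad Y=XA,\qquad G=A'XA=A'Y=Y'A.$$

By Duhamel's formula, the first two $\theta$-derivatives of $e^{-tA}$ also decay exponentially. These operators are therefore twice continuously differentiable, and all integrals below converge. The identity $A'X+XA=I$ gives $A'G+GA=A'A$, which is the first part of (12).

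We claim that $\|\partial^jY\|\le C$ for $j\le2$. Let

$$\xi_j(t)=\partial^j(e^{-tA}\xi),\qquad N_j^2=\int_0^\infty|\xi_j(t)|^2dt .$$

Then $\xi_1(0)=\xi_2(0)=0$, and

$$\frac{d\xi_0}{dt}=-A\xi_0,\qquad\frac{d\xi_1}{dt}=-A\xi_1-(\partial A)\xi_0,\qquad\frac{d\xi_2}{dt}=-A\xi_2-2(\partial A)\xi_1-(\partial^2A)\xi_0 .$$

Take the inner product of each equation with its unknown, integrate over $[0,\infty)$, and use (13). We obtain

$$N_0^2=\tfrac12\|\xi\|^2,\qquad N_1^2\le CN_1N_0,\qquad N_2^2\le CN_2(N_1+N_0).$$

Hence $N_j\le C\|\xi\|$. Since $A$ commutes with $e^{-tA}$,

$$\langle\chi,Y\xi\rangle=\int_0^\infty\langle e^{-tA}\chi,\,Ae^{-tA}\xi\rangle\,dt .$$

Differentiate this at most twice, and apply (13) and the Cauchy–Schwarz inequality to each term. The result is at most $C\|\chi\|\|\xi\|$, which proves the claim.

The bounds on $G=A'Y$ and its derivatives follow, with mixed derivatives handled by polarization. The second part of (12) follows from $G=Y'A$.

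For the last part, differentiate $\langle\xi,G\xi\rangle=\langle Y\xi,A\xi\rangle$ and use (13):

$$|\langle\xi,(\partial G)\xi\rangle|\le C\|\xi\|\,\|A\xi\|+C|Y\xi|\,|\xi| .$$

Here $|\xi|^2\le\|\xi\|\|A\xi\|$. Moreover,

$$|Y\xi|^2=\langle A'Y\xi,Y\xi\rangle=\langle G\xi,Y\xi\rangle\le C\|A\xi\|\,\|\xi\|,$$

which completes the proof. ∎

### C.2 The Projection and the Drift

We add a scalar iterate, used only in the analysis:

$$\sigma_0=1,\qquad\hat\sigma_{n+1}=\sigma_n+\gamma_n\Gamma_w(1-\sigma_n),\qquad\sigma_{n+1}=\rho_n\hat\sigma_{n+1}.$$

The vector $\zeta_n=(\theta_n,w_n,\tilde\eta_n,\sigma_n)$ stays in the set

$$\mathcal Z\triangleq\{\|w\|\le R,\ |\tilde\eta|\le1,\ 0\le\sigma\le1\}.$$

Write $\hat\zeta_{n+1}=\zeta_n+\gamma_nF_n$ for the next iterate before projection. Then $\|F_n\|\le\bar C$ and $\|\zeta_{n+1}-\zeta_n\|\le\bar C\gamma_n$. Let $\bar F(\zeta)$ be the vector field (8), completed by $\dot\sigma=\Gamma_w(1-\sigma)$. A dot denotes differentiation along $\bar F$.

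**Lemma 10.** *If $C_0$ is large enough and (9) holds, there is a function $V$ with the following properties.*

1. *On the set obtained from $\mathcal Z$ by enlarging the radius to $R+(2+2R)/(1-\lambda)$, the function $V$, its gradient, and the Lipschitz constant of its gradient are bounded by $\bar C$. This set contains every $\hat\zeta_{n+1}$.*
2. *$V(\zeta_{n+1})\le V(\hat\zeta_{n+1})$ for all $n$.*
3. *With $\iota\triangleq(\epsilon+2\nu)R$, we have $\dot V\le-\frac12\mathcal D+8(\epsilon_h\epsilon_s)^2+\frac12C_0B_v^2\iota^2$ on $\mathcal Z$.*

**Proof.** Define

$$z=w-\sigma w^*(\theta),\qquad W=\langle z,G(\theta)z\rangle,\qquad t=\frac{\|w\|^2}{R^2},\qquad\Psi=\tfrac12(1-\sigma)^2+\tfrac12(t-\sigma)_+^2 .$$

For positive constants $C_1,C_3$ fixed below, let

$$V_c=\frac{W+(2C_1+1)B_w^2\Psi}{\Gamma_w}+\frac{C_3y^2}{\Gamma_\eta},\qquad V=-\eta(\theta)+72B_v^2V_c .$$

Property 1 follows from (4), Lemma 1 and Lemma 9.

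*The projection.* The projection multiplies $(w,\sigma)$ by $\rho_n\le1$, and hence multiplies $W$ by $\rho_n^2$. If $\rho_n<1$, then $t\ge1\ge\sigma$ along the whole segment between the two points. On this segment the derivative of $\Psi$ in the outward direction $(w,\sigma)$ is

$$-\sigma(1-\sigma)+(t-\sigma)(2t-\sigma)\ge0 .$$

So $\Psi$ does not increase either, and property 2 holds.

*The drift of $W$.* Put $g=\|A_\nu z\|$ and $p=(1-\sigma)B_w$. On $\mathcal Z$ we have $\|z\|\le2R$ and $w-w^*=z-(1-\sigma)w^*$. Using $\|A\|\le2$ and (5), we get

$$\|A(w-w^*)\|\le g+2p+2\nu R,\qquad\|b-Aw+A_\nu z\|\le2p+\iota. \tag{14}$$

Consequently

$$\|\dot z+\Gamma_wA_\nu z\|\le\Gamma_w\Big(3p+\iota+\frac{|y|}{1-\lambda}\Big)+B_w\|\dot\theta\| .$$

By (12),

$$\dot W\le-\Gamma_wg^2+C\Gamma_wg\,(p+\iota+|y|)+CRg\|\dot\theta\|.$$

Young's inequality then gives a constant $C_1$ such that

$$\frac{\dot W}{\Gamma_w}\le-\tfrac12g^2+C_1\Big(p^2+y^2+\iota^2+\frac{R^2}{\Gamma_w^2}\|\dot\theta\|^2\Big). \tag{15}$$

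*The drift of $\Psi$.* Since $\langle w-w^*,A(w-w^*)\rangle\ge0$,

$$\langle w,b-Aw\rangle\le\langle w,b-Aw^*\rangle-\langle w^*,A(w-w^*)\rangle\le B_w(g+2p+\iota).$$

On $\mathcal Z$ we have $(t-\sigma)_+\le1-\sigma$ and $\dot\sigma\ge0$. Using $B_w/R\le1/4$, we find

$$\begin{aligned}\frac{B_w^2\dot\Psi}{\Gamma_w}&\le-p^2+\frac{2B_w^2}{R^2}\,p\,(g+2p+\iota)+\frac{2B_w}{R}\,\frac{p|y|}{1-\lambda}\\&\le-\tfrac12p^2+C_2\Big(\frac{B_w^4}{R^4}g^2+\iota^2+y^2\Big).\end{aligned} \tag{16}$$

*The drift of $y^2$.* From $\dot y=-\Gamma_\eta y-\nabla\eta'\dot\theta$ we get

$$\frac{2y\dot y}{\Gamma_\eta}\le-y^2+\frac{C\|\dot\theta\|^2}{\Gamma_\eta^2}.$$

Set $C_3=C_1+(2C_1+1)C_2+1$, and require $C_0^4\ge4(2C_1+1)C_2$. Combining the last bound with (15) and (16) gives a constant $C_4$, independent of $C_0$, such that

$$\dot V_c\le-\tfrac14(g^2+p^2+y^2)+C_4\iota^2+C_4\Big(\frac{R^2}{\Gamma_w^2}+\frac1{\Gamma_\eta^2}\Big)\|\dot\theta\|^2. \tag{17}$$

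*The drift of $\eta$.* By (7), (14) and Lemma 1,

$$\|\dot\theta-\nabla\eta\|\le2\epsilon_h\epsilon_s+B_v(g+2p+3\iota).$$

Therefore

$$\begin{aligned}-\dot\eta&=-\tfrac12\|\nabla\eta\|^2-\tfrac12\|\dot\theta\|^2+\tfrac12\|\dot\theta-\nabla\eta\|^2\\&\le-\tfrac12\|\nabla\eta\|^2-\tfrac12\|\dot\theta\|^2+8(\epsilon_h\epsilon_s)^2+B_v^2(2g^2+8p^2+18\iota^2).\end{aligned}$$

Add $72B_v^2$ times (17). By (9), the coefficient of $\|\dot\theta\|^2$ is at most $144C_4/C_0^2-\frac12$, which is nonpositive when $C_0^2\ge288C_4$. Since $B_v\ge1$,

$$\dot V\le-\tfrac12\|\nabla\eta\|^2-10(g^2+p^2+y^2)+8(\epsilon_h\epsilon_s)^2+(18+72C_4)B_v^2\iota^2 .$$

Finally, (14) gives $\|A(w-w^*)\|^2\le9(g^2+p^2+\iota^2)$. Property 3 follows if also $C_0\ge54+144C_4$. ∎

### C.3 The Noise

The next lemma uses neither Assumption 3 nor (9).

**Lemma 11.** *Let $J$ be a vector field on $\mathcal Z$ whose norm and Lipschitz constant are at most $B_J$, and let*

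$$T_N=\sum_{n<N}\gamma_n\langle J(\zeta_n),F_n-\bar F(\zeta_n)\rangle .$$

1. *$|\mathrm E\,T_N|\le\bar CB_J(1+\sum_{n<N}\gamma_n^2)$.*
2. *If $\sum\gamma_n^2<\infty$, then $T_N$ converges almost surely.*
3. *If $\sum\gamma_n^2\le1$, then $\mathrm E\sup_NT_N^2\le\bar CB_J^2\sum\gamma_n^2$.*

**Proof.** Let $\Pi_\theta f=\pi_\theta(f)$, and let

$$Z_\theta=\sum_{i\ge0}(P_\theta^i-\Pi_\theta)=(I-P_\theta+\Pi_\theta)^{-1}-\Pi_\theta. \tag{18}$$

We regard these as operators on bounded functions with the supremum norm. By Assumption 1, $\|Z_\theta\|\le C$. By Assumption 2, $P_\theta$ and $\Pi_\theta$ are $C$-Lipschitz in $\theta$. Hence so are $Z_\theta$ and $(I-\lambda P_\theta)^{-1}$.

Let $\mathcal F_n$ be the history up to and including $x_n$. Write $\delta_\zeta$ for the function (11), and $J_w$ for the $w$-component of $J(\zeta)$. At $\zeta=\zeta_n$,

$$\mathrm E[\langle J(\zeta),F_n\rangle\,|\,\mathcal F_n]=f_\zeta(x_n)+\Gamma_w\langle J_w,e_n\rangle\delta_\zeta(x_n),$$

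where $f_\zeta$ collects the contributions of $\theta$, $\tilde\eta$ and $\sigma$. Define

$$\delta^\lambda_\zeta=(I-\lambda P_\theta)^{-1}\delta_\zeta,\qquad l_\zeta=f_\zeta+\Gamma_wP_\theta\big(\langle J_w,\phi\rangle\delta_\zeta^\lambda\big),$$

$$k_\zeta(x,e)=\Gamma_w\langle J_w,e\rangle\delta_\zeta^\lambda(x)+Z_\theta l_\zeta(x).$$

By (3) and (11), $\pi_\theta(\phi\,\delta^\lambda_\zeta)=b-Aw-y\bar\phi$. Together with (6), this gives $\pi_\theta(l_\zeta)=\langle J(\zeta),\bar F(\zeta)\rangle$. Since $(I-P_\theta)Z_\theta=I-\Pi_\theta$, substitution yields

$$k_\zeta(x,e)-\int P_\theta(x,dx_1)\,k_\zeta(x_1,\lambda e+\phi(x_1))=f_\zeta(x)+\Gamma_w\langle J_w,e\rangle\delta_\zeta(x)-\langle J(\zeta),\bar F(\zeta)\rangle .$$

The function $k_\zeta$ is built from factors which are bounded and Lipschitz in $\zeta$. Its size and its Lipschitz constant in $\zeta$ are therefore at most $\bar CB_J$, uniformly in $x$ and in $\|e\|\le1/(1-\lambda)$.

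Put $k_n=k_{\zeta_n}(x_n,e_n)$. The last identity shows that

$$\langle J(\zeta_n),F_n-\bar F(\zeta_n)\rangle=M_{n+1}+k_n-k_{\zeta_n}(x_{n+1},e_{n+1}),$$

where $M_{n+1}$ is a martingale difference bounded by $\bar CB_J$. The last term differs from $k_{n+1}$ by at most $\bar CB_J\gamma_n$. Thus

$$T_N=\sum_{n<N}\gamma_nM_{n+1}+\gamma_0k_0-\gamma_Nk_N+\sum_{n<N}\varrho_n,\qquad|\varrho_n|\le\bar CB_J(\gamma_n^2+\gamma_n-\gamma_{n+1}).$$

The three claims follow by taking expectations, by the martingale convergence theorem, and by Doob's inequality, respectively. ∎

### C.4 Conclusion of the Proof

By properties 1 and 2 of Lemma 10,

$$V(\zeta_{n+1})\le V(\zeta_n)+\gamma_n\dot V(\zeta_n)+\gamma_n\langle\nabla V(\zeta_n),F_n-\bar F(\zeta_n)\rangle+\bar C\gamma_n^2 .$$

Sum over $n<N$ and take expectations. Property 3, and Lemma 11 with $J=\nabla V$, give

$$\tfrac12\sum_{n<N}\gamma_n\mathrm E\,\mathcal D_n\le\bar C\Big(1+\sum_{n<N}\gamma_n^2\Big)+\Big(8(\epsilon_h\epsilon_s)^2+\tfrac12C_0B_v^2R^2(\epsilon+2\nu)^2\Big)\sum_{n<N}\gamma_n .$$

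Neither the left side nor the constants depend on $\nu$. Letting $\nu\to0$ proves (10). ∎

## D. Proof of Theorem 5

**Part 1.** By (10), $\sum\gamma_n\mathcal D_n<\infty$ almost surely, so $\liminf\mathcal D_n=0$. Also $|\mathcal D_{n+1}-\mathcal D_n|\le\bar C\gamma_n$. For $\alpha>0$, each sufficiently late passage of $\mathcal D_n$ from below $\alpha$ to above $2\alpha$ therefore contributes at least $\alpha^2/(2\bar C)$ to the series. There are only finitely many such passages, so $\mathcal D_n\to0$.

**Part 2.** Near $\theta^\circ$ we have $\|\theta-\theta^\circ\|=O(\|\nabla\eta(\theta)\|)$. By part 1, the iterates eventually avoid each small closed annulus around $\theta^\circ$. Their increments vanish, so on the stated event $\theta_n\to\theta^\circ$. We work on this event, where for large $n$

$$\|\theta_n-\theta^\circ\|+|\tilde\eta_n-\eta(\theta^\circ)|=O(\sqrt{\mathcal D_n}).$$

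Write $\alpha_n\simeq\beta_n$ when $\sum(\alpha_n-\beta_n)$ converges. Terms of order $\gamma_n\mathcal D_n$ or $\gamma_n^2$ are $\simeq0$, and so are the noise terms of Lemma 11.

By Lemma 1, the kernels of $A(\theta)$ and of $A(\theta)'$ both equal

$$\mathcal N=\{\xi:\tilde h_\xi\text{ is almost everywhere constant}\},$$

which does not depend on $\theta$. Projecting $v^*$ onto $\mathcal N^\perp$ preserves all the hypotheses. We may thus assume that its range lies in $\mathcal N^\perp$.

Define

$$m_n=-A(\theta_n)(w_n-w^*(\theta_n)),\qquad\omega=w-w^*(\theta^\circ)-\frac{\Gamma_w}{\Gamma_\eta}\big(\tilde\eta-\eta(\theta^\circ)\big)\bar\phi(\theta^\circ).$$

Since $\epsilon=0$, we have $m_n=b(\theta_n)-A(\theta_n)w_n$. By (8), at $\zeta_n$,

$$\omega_n=w_n-w^*(\theta_n)+O(\sqrt{\mathcal D_n}),\qquad\dot\omega=\Gamma_wm_n+O(\mathcal D_n). \tag{19}$$

*The projection terms are summable.* Let $\Delta_n=\hat w_{n+1}-w_{n+1}$. If $\Delta_n\ne0$, it is a positive multiple of $w_{n+1}$, and $\|w_{n+1}\|=R\ge4B_w$. For large $n$ it follows that

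$$\langle\Delta_n,\omega_{n+1}\rangle\ge(R-B_w-o(1))\|\Delta_n\|\ge\tfrac12R\|\Delta_n\|.$$

Hence

$$\|\omega_{n+1}\|^2\le\|\omega_{n+1}+\Delta_n\|^2-R\|\Delta_n\| .$$

Lemma 11 with $J=\nabla_\zeta\|\omega\|^2$ gives

$$\|\omega_{n+1}+\Delta_n\|^2-\|\omega_n\|^2\simeq2\gamma_n\Gamma_w\langle\omega_n,m_n\rangle .$$

By (19) and the nonnegativity of $A$, we have $\langle\omega_n,m_n\rangle\le O(\mathcal D_n)$. Summing over $n$ shows that $\sum\|\Delta_n\|<\infty$.

*A change of variable removes the bias.* Let $v^\circ=v^*(\theta^\circ)$, $H=\nabla^2\eta(\theta^\circ)$, and

$$\vartheta=\theta+(v^\circ)'\omega/\Gamma_w .$$

The critic is exact, so (7) and (19) give

$$\dot\vartheta=\nabla\eta(\theta_n)-(v^*(\theta_n)-v^\circ)'m_n+O(\mathcal D_n)=H(\theta_n-\theta^\circ)+O(\mathcal D_n).$$

By Lemma 11 and the summability of $\Delta_n$,

$$\vartheta_{n+1}-\vartheta_n\simeq\gamma_nH(\theta_n-\theta^\circ).$$

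The sequence $\omega_n$ is bounded, and $A(\theta^\circ)\omega_n\to0$ by part 1 and (19). Therefore $\langle\xi,\omega_n\rangle\to0$ for every $\xi$ in the closure of the range of $A(\theta^\circ)'$, which is $\mathcal N^\perp$. In particular $(v^\circ)'\omega_n\to0$, so $\vartheta_n$ converges.

As $H$ is invertible, the series $\sum\gamma_n(\theta_n-\theta^\circ)$ converges. Kronecker's lemma gives $\gamma_N\sum_{n\le N}(\theta_n-\theta^\circ)\to0$, which is the claim. ∎

## E. Proof of Theorem 6

**The problem.** Put

$$B=8\max\{B_w,B_v\},\qquad q=2B_v/B\le\tfrac14,\qquad\alpha=4B_w/B\le\tfrac12 .$$

Let $\mathcal X=\mathcal U=\{(\pm1,0),(0,\pm1)\}$. Write $x^\perp$ for the counterclockwise rotation of $x$ by a right angle, and let $k=(\cos\theta,\sin\theta)$. Define

$$\mu(u|x,\theta)=\tfrac14\big(1+\tfrac12\langle k,u\rangle\big),\qquad r(x,u)=\alpha\langle x^\perp,u\rangle+\beta\langle(1,0),u\rangle,\qquad\phi(x)=x/B,$$

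where $\beta\in(0,\frac12]$ is chosen below. The next state equals $u$ with probability $q$, and is uniform otherwise.

Every row of $P_\theta$ equals $\pi(x|\theta)=\frac14(1+\frac q2\langle k,x\rangle)$. Thus $\tau=1$, $B_\psi$ can be taken to be an absolute constant, $s_\theta=S_\theta$, and $a_\theta$ is the covariance under $\pi_\theta$. The mean action is $k/4$ and the mean state is $qk/4$. It follows that

$$\eta=\frac\beta4\cos\theta,\qquad h_\theta(x)=-\frac\alpha4\langle x,k^\perp\rangle,\qquad A=\frac1{B^2}\Big(\frac12I-\frac{q^2}{16}kk'\Big),\qquad c=\frac{q}{4B}k^\perp .$$

Hence $w^*=-B_wk^\perp$ and $v^*=B_vk^\perp$ satisfy Assumption 3 with $\epsilon=\epsilon_h=0$. This proves part 1.

**A stable rotating solution.** Use the coordinates $z_1=\langle k,w\rangle/B_w$ and $z_2=\langle k^\perp,w\rangle/B_w$. Set

$$\Omega=\frac{B_wB_v}{2B^2},\qquad\kappa_0=\frac{2\Gamma_w}{B_wB_v}<1,\qquad\kappa_1=\kappa_0\Big(\frac12-\frac{q^2}{16}\Big).$$

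At $\beta=0$, the system (8) becomes

$$\begin{aligned}\dot\theta&=\Omega(1+z_2),&\dot z_1&=\Omega\big(z_2(1+z_2)-\kappa_1z_1\big)-\frac{\Gamma_wq\,\tilde\eta}{4BB_w(1-\lambda)},\\\dot{\tilde\eta}&=-\Gamma_\eta\tilde\eta,&\dot z_2&=-\Omega(1+z_2)(z_1+\kappa_0/2).\end{aligned}$$

Since $0<\kappa_0\kappa_1/2<1/4$, the equation $z_2(1+z_2)=-\kappa_0\kappa_1/2$ has a root $z_2^\circ\in(-\frac12,0)$. The point $(z_1,z_2,\tilde\eta)=(-\kappa_0/2,z_2^\circ,0)$ is then an equilibrium for these three variables.

Its Jacobian is block triangular, with diagonal blocks $-\Gamma_\eta$ and

$$\Omega\begin{pmatrix}-\kappa_1&1+2z_2^\circ\\-(1+z_2^\circ)&0\end{pmatrix}.$$

This matrix has negative trace and positive determinant, so the equilibrium is exponentially stable. At the equilibrium, $\|w\|<B_w/\sqrt2$.

Let $\Lambda$ be a positive definite quadratic Lyapunov function for the linearization. Choose $\ell>0$ so small that on $\{0<\Lambda\le4\ell\}$

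$$\dot\Lambda<0,\qquad-\tfrac12<z_2<0,\qquad\|w\|\le0.9B_w,\qquad|\tilde\eta|<1 .$$

A positive $\beta$ changes the vector field by $O(\beta)$, uniformly in $\theta$. We can therefore fix $\beta>0$ and $\ell_1>0$ such that

$$\dot\Lambda\le-\ell_1\ \text{ on }\{\ell\le\Lambda\le4\ell\},\qquad\Omega/4\le\dot\theta\le2\Omega\ \text{ on }\{\Lambda\le4\ell\}.$$

As a function of $\zeta$, $\Lambda$ is smooth and periodic in $\theta$.

**The iterates stay near this solution.** Start in the open set $\{\Lambda<\ell\}$. Put

$$E_n=\sum_{i<n}\gamma_i(F_i-\bar F(\zeta_i)),\qquad\tilde\zeta_n=\zeta_n-E_n .$$

Fix a small $\epsilon_1\in(0,\frac14)$. By Lemma 11(3), applied to each coordinate, $\sup_n\|E_n\|\le\epsilon_1$ with probability at least $1/2$ when $\sum\gamma_n^2$ is small enough. We show by induction that on this event $\Lambda(\tilde\zeta_n)\le3\ell$ for all $n$.

If the bound holds at step $n$, then $\Lambda(\zeta_n)\le4\ell$. Since $\gamma_0$ is small and $R\ge B_w$, the projection is inactive at this step. Thus $\tilde\zeta_{n+1}=\tilde\zeta_n+\gamma_n\bar F(\zeta_n)$, and

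$$\Lambda(\tilde\zeta_{n+1})=\Lambda(\tilde\zeta_n)+\gamma_n\big(\dot\Lambda(\tilde\zeta_n)+O(\epsilon_1+\gamma_0)\big).$$

If $\Lambda(\tilde\zeta_n)\ge2\ell$, the increment is negative. Otherwise $\Lambda(\tilde\zeta_{n+1})\le2\ell+O(\gamma_0)\le3\ell$. This completes the induction.

The $\theta$-component $\tilde\theta_n$ of $\tilde\zeta_n$ consequently satisfies

$$\tfrac14\Omega\gamma_n\le\tilde\theta_{n+1}-\tilde\theta_n\le2\Omega\gamma_n,\qquad|\theta_n-\tilde\theta_n|\le\epsilon_1 .$$

So $\theta_n\to\infty$ with vanishing increments, and $\eta(\theta_n)$ has both $\beta/4$ and $-\beta/4$ as limit points. In each revolution, a fraction of the weight $\sum\gamma_n$ which is bounded below falls on steps with $|\sin\tilde\theta_n|\ge\frac12$. At these steps $|\nabla\eta(\theta_n)|\ge\beta/16$. This proves part 2. ∎

## F. Proof of Corollary 7

The transition density $p(x_1|x,u)$ is bounded below by some $p_0>0$, so Doeblin's condition gives Assumption 1.

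Call a map of $\theta$ *regular* if it is three times continuously differentiable, and it and these derivatives are bounded. By hypothesis, $\mu(u|\cdot,\theta)$ is regular as a map into $C^k(\mathcal X)$, and $P_\theta$ is regular in operator norm. The identity

$$\pi_{\tilde\theta}-\pi_\theta=\pi_{\tilde\theta}(P_{\tilde\theta}-P_\theta)Z_\theta$$

gives $\partial\pi_\theta=\pi_\theta(\partial P_\theta)Z_\theta$. Using this and (18) repeatedly, we see that $\pi_\theta$ is regular in total variation, and that $Z_\theta$ and $h_\theta=Z_\theta r_\theta$ are regular in the supremum norm.

Let $p_\theta(x_1|x)=\sum_u\mu(u|x,\theta)p(x_1|x,u)$. Then

$$\pi(x_1|\theta)=\int\pi_\theta(dx)\,p_\theta(x_1|x)\ge p_0,$$

$$h_\theta(x)=r_\theta(x)-\eta(\theta)+\int p_\theta(x_1|x)h_\theta(x_1)\,dx_1,$$

$$s_\theta(x_1)=\frac1{\pi(x_1|\theta)}\Big(\nabla\pi(x_1|\theta)-\lambda\int\nabla\pi(x|\theta)\,p_\theta(x_1|x)\,dx\Big).$$

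The first two formulas show that $\pi(\cdot|\theta)$ and $h_\theta$ are regular as maps into $C^k(\mathcal X)$. In particular, Assumption 2 holds. The third shows that $s_\theta$ is bounded and Lipschitz as a map into $C^k(\mathcal X)$.

By Parseval's identity, there is a bounded linear map $f\mapsto w_f$ from $C^k(\mathcal X)$ into $\mathcal H$ such that $\tilde h_{w_f}=f$. Applying it to $h_\theta$ and to the coordinates of $s_\theta$ produces a map $w^*$ satisfying (4) and a bounded Lipschitz map $v^*$. Lemma 2(2) completes the proof. ∎
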